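# When Can Deep Causal Generative Models Be Trained? A Graphical Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahman & Kocaoglu (2023) showed that a deep causal generative model, trained module by module, answers every identifiable query correctly provided that training converges. We show that the causal graph itself can block convergence, even with unlimited data, unlimited capacity and the correct graph. For bow-free semi-Markovian graphs, a class that includes all ancestral graphs, we determine exactly when this happens. If the graph avoids three patterns on at most five nodes, then every model is joined to an exact fit by a path along which the likelihood never decreases. If it contains one of them, then every loss, adversarial or likelihood-based, has spurious local minima enclosed by barriers, for an open set of true models. The number of these minima can be exponential in the dimension of the variables. The front-door graph is of the first kind and the napkin graph is of the second.

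## 1. Introduction

Neural generators wired according to a causal graph have become a common tool for causal inference with high-dimensional variables (Kocaoglu et al., 2018; Xia et al., 2021; 2023). Confounded variables receive a shared noise input. Once such a deep causal generative model (DCM) reproduces the observational distribution, it also reproduces every identifiable causal query.

Consider the front-door graph $S\to X\to D$, $S\leftrightarrow D$, and the napkin graph $W\to R\to X\to Y$, $X\leftrightarrow W\leftrightarrow Y$. In both, the effect of interest is identifiable and large enough generators can fit the data. Existing guarantees therefore treat them alike. We will see that training on the first always has a way downhill, while training on the second can be permanently stuck, however large the generators are.

Rahman & Kocaoglu (2023; 2024) observed that joint training can fail to converge and proposed training the c-components in sequence. Their correctness theorem assumes that each stage reaches an exact fit. Xia et al. (2021) prove that an exact fit exists, and Zhu et al. (2026) report that it is difficult to approach in practice. These works do not say when descent can reach one.

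For other models, extra capacity removes such difficulties. The adversarial loss is convex in an unconstrained generated distribution (Goodfellow et al., 2014), and sufficiently wide networks have no spurious valleys in several settings (Venturi et al., 2019). Mixtures with a fixed number of components have bad local optima (Jin et al., 2016), but the problem is convex when the mixing distribution is unrestricted (Lindsay, 1983). Models with several independent latent sources remain non-convex at any capacity (Branciard et al., 2010). However, non-convexity does not decide whether a realizable target can be reached. To our knowledge, no graphical criterion for this was known.

In this paper, we give such a criterion and prove that it is complete for bow-free graphs (Theorem 3.4). Its negative half holds for every loss and every capacity, so neither a different discriminator nor a larger generator removes the problem. We also show that the modular objective of Rahman & Kocaoglu can be trapped at almost maximal error (Proposition 4.1), and we bound the height of likelihood barriers on every graph (Theorem 3.5).

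## 2. Background

**Definition 2.1 (Causal graph).** A semi-Markovian graph $G$ on $\mathcal V$ has directed edges, which form no cycle, and bi-directed edges. We write $Pa(V)$ for the parents of $V$ and $Sp(V)$ for its *spouses*, the nodes joined to $V$ by a bi-directed edge. Let
$$In(V)=\{V\}\cup Pa(V)\cup Sp(V).$$
A *c-component* is a connected component of the bi-directed edges. The graph is *bow-free* if no pair of nodes is joined by both kinds of edge.

**Definition 2.2 (DCM of unlimited capacity).** Fix a finite alphabet for each variable. Each bi-directed edge carries an independent confounder, uniform on $[0,1]$. A DCM $\theta$ gives each node $V$ a measurable mechanism $f_V(v\mid pa,u)$. This is a distribution on the alphabet of $V$ that depends on its parents and on the confounders at $V$. Let $\Theta$ be the set of DCMs, with the $L^1$ distance between mechanisms. The induced distribution $Q_\theta(\mathcal V)$ is continuous in $\theta$.

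A distribution $P$ is *realizable* if $P=Q_\theta$ for some $\theta$, and such a $\theta$ is an *exact fit*. A *path* is a continuous map $[0,1]\to\Theta$.

A Gaussian vector of any dimension can be encoded in one uniform variable, so $\Theta$ contains all neural DCMs on these alphabets. For networks with continuous activations and softmax outputs, a continuous trajectory of weights gives a path in $\Theta$.

We use the factorization of Tian & Pearl (2002):
$$Q_\theta(v)=\prod_T K_T(v),\qquad K_T(v)=\int\prod_{V\in T}f_V\,du, \tag{1}$$
where $T$ ranges over the c-components. Whenever $Q_\theta(v)>0$, the c-factor $K_T(v)$ equals $\prod_{V_i\in T}Q_\theta(v_i\mid v_1,\dots,v_{i-1})$ in a topological order. It is thus determined by $Q_\theta$.

**Definition 2.3 (Loss).** A *loss* is a lower semicontinuous function $\ell(P,Q)\in[0,\infty]$ such that:

- it vanishes exactly when $P=Q$;
- for fixed $P$, it tends to $0$ as $Q\to P$;
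- for fixed strictly positive $Q$, it is continuous in $P$.

Examples are the Wasserstein, total variation (TV) and Jensen–Shannon distances, maximum mean discrepancy with a characteristic kernel, and the likelihood loss $\mathrm{KL}(P\|Q)$.

## 3. Traps in DCM Training

Given a realizable target $P$, training minimizes $L(\theta)=\ell(P,Q_\theta)$.

**Definition 3.1 (Trap).** A *trap* is a local minimum $\theta$ of $L$, with $0<L(\theta)<\infty$, such that for some $h>0$ every path from $\theta$ to an exact fit reaches loss at least $L(\theta)+h$.

### 3.1. Graphs without Traps

Two generators that share a confounder can use part of it as a common coin. They can then switch together from their current behavior to the correct one with probability $t$, which moves their c-factor along a straight line. Hence c-components with at most two nodes cause no difficulty. Some larger ones reduce to this case.

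**Definition 3.2 (Peeling).** Suppose that $A$ has exactly one spouse $B$ and that $Pa(A)\subseteq Pa(B)$. *Peeling* $A$ deletes $A\leftrightarrow B$ and adds $A\to B$ if it is absent. A graph is *peelable* if some sequence of such steps leaves every c-component with at most two nodes.

That this step preserves the realizable distributions follows from rules of Henson et al. (2014) and Evans (2016). We show that it can also be carried out along a path on which $Q_\theta$ is constant.

### 3.2. Graphs with Traps

The three generators in $X\to A\leftrightarrow B\leftrightarrow C\leftarrow Z$ have no common coin. Let the confounder on each side hold four random numbers modulo $q$, called *shares*, that sum to $\beta$. Each of $A$ and $C$ outputs only the share requested by its parent, and $B$ outputs the differences between corresponding shares.

The data force the two sums to agree. Since the sums depend on independent confounders, they must be constant. Yet the data say nothing about the value of $\beta$, so the exact fits fall into $q$ separated families. Now let $B$ occasionally disclose all the shares on one side. Only one family remains exact, and the others become traps.

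The following patterns are the ones in which this construction can be carried out.

**Definition 3.3 (Obstruction).** A spouse $A$ of $B$ is *opaque to* $B$ if $In(A)\not\subseteq In(B)$. A node of $In(A)\setminus In(B)$ is a *witness*. An *obstruction* is a path $A\leftrightarrow B\leftrightarrow C$ satisfying one of the following:

1. $A\leftrightarrow C$;
2. both $A$ and $C$ are opaque to $B$;
3. $A$ is opaque to $B$, and $A\to C$.

**Theorem 3.4.** *Let $G$ be a bow-free semi-Markovian graph.*

*(a) If $G$ has no obstruction, then it is peelable. For all alphabets, every realizable $P$ and every $\theta$, there is a path from $\theta$ to an exact fit along which $\mathrm{KL}(P\|Q)$ never increases.*

*(b) If $G$ has an obstruction, then for every $q\ge4$ there are alphabets of size at most $2q^8$ with the following property. For every loss and every $R>1$, there is a nonempty open set of true DCMs for each of which $L$ has at least $q-1$ traps. On every path from one of these traps to another, or to an exact fit, the loss exceeds $R$ times its initial value.*

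*For graphs with bows, the path in (a) exists whenever $G$ is peelable. Part (b) holds whenever an obstruction and its chosen witnesses induce a bow-free subgraph.*

The open set in (b) contains models with strictly positive distributions, so the traps do not depend on a failure of positivity. With $d$-bit variables there can be $2^{\Omega(d)}$ of them. In contrast, the height of a likelihood barrier cannot grow with $d$.

**Theorem 3.5.** *Let $G$ be any semi-Markovian graph with $m\ge1$ bi-directed edges. Let $P$ be realizable and $L_0=\mathrm{KL}(P\|Q_\theta)<\infty$. Some path from $\theta$ to an exact fit keeps the likelihood loss at most*
$$L_0+m\log\left(1+e^{-L_0/m}\right)\le L_0+m\log2 .$$

Theorem 3.5 is proved in Appendix A, and the proof of Theorem 3.4 is completed in Appendix C.3.

## 4. Evaluation on Specific Graphs

The front-door graph is peelable without any steps. The five-node graph in Figure 5 of Rahman & Kocaoglu (2023) is peelable in one step, at its node $Z_3$. Neither has likelihood traps.

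In the napkin graph, $X$ is opaque to $W$ with witness $R$, and $X\to Y$. It therefore has traps for every loss. A connected graph with only bi-directed edges is free of likelihood traps exactly when it is a tree of diameter at most three.

The traps of Theorem 3.4 serve all losses at once, and their own loss is small. For a specific loss they can be much worse. Take the graph
$$X\to A\leftrightarrow B\leftrightarrow C\leftarrow Z,\qquad X\to Z.$$
Modular training draws $(X,Z)$ from the data and fits the module $\{A,B,C\}$ with a Wasserstein critic. For the discrete metric and an optimal critic, its objective is
$$L_{\rm mod}(\theta)=\mathbb E_{(x,z)\sim P}\ \mathrm{TV}\big(P(A,B,C\mid x,z),\ Q_\theta(A,B,C\mid \mathrm{do}(x,z))\big).$$

**Proposition 4.1.** *For every $k\ge2$ there is a realizable $P$ on $k$-valued variables for which $L_{\rm mod}$ has a trap of loss $1-2/(k+1)$. The probabilities $P(x,z)$ are within a factor of two of each other. For every $x\ne z$, the trapped model gives the value $0$ to an identifiable probability under $\mathrm{do}(x,z)$ whose true value is $1$.*

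The proof is in Appendix D.

## 5. Conclusion

Identifiability and expressiveness do not ensure that a DCM can be trained by descent. For bow-free graphs, the additional requirement is a local graphical condition. When it holds, the likelihood has no traps. When it fails, every loss has traps at unlimited capacity.

## 6. Limitations and Future Work

The classification is incomplete for graphs with bows. For example, $B\to A\to C$ with $A\leftrightarrow B\leftrightarrow C$ is covered by neither half of Theorem 3.4. We also assume finite alphabets and confounders with two children.

Our results concern the population loss. Part (a) gives no convergence rate for stochastic gradient methods, and part (b) does not say how often a random initialization is trapped. Methods that train no shared confounder noise, such as that of Rahman et al. (2024), are outside their scope.

## A. Paths between DCMs

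**Definition A.1 (Splicing).** Let $\theta$ and $\theta'$ agree outside the two endpoints of a bi-directed edge with confounder $U$. In their *splice* $\theta_t$, both endpoints use:

- their $\theta'$-mechanisms, with input $U/t$, when $U<t$;
- their $\theta$-mechanisms, with input $(U-t)/(1-t)$, otherwise.

The splice is a path from $\theta$ to $\theta'$. Continuity in $t$ is clear for continuous mechanisms. It extends to all mechanisms by $L^1$ approximation, because the approximation error is bounded uniformly in $t$. Along the splice, both $Q_{\theta_t}$ and the affected c-factor are affine in $t$.

**Lemma A.2.** *Let $G'$ be obtained from $G$ by peeling $A$. Then $G'$ is acyclic, and there is a continuous map $\iota:\Theta(G')\to\Theta(G)$ that preserves $Q$. Every $\theta\in\Theta(G)$ is joined to some $\iota(\theta')$ by a path on which $Q$ is constant.*

*Proof.* If $B$ were an ancestor of $A$, it would equal or be an ancestor of a parent of $A$, and hence of one of its own parents. So $G'$ is acyclic.

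Let $U$ be the confounder of $A\leftrightarrow B$, and let $w$ denote the other confounders at $B$. A DCM on $G'$ has mechanisms $k(a\mid pa_A)$ and $g(b\mid a,pa_B,w)$. To define $\iota$, let $A$ sample from $k$ by applying the inverse distribution function to $U$. Since $B$ sees $U$ and $Pa(A)$, it can recompute $A$ and then apply $g$. This map is continuous and preserves $Q$.

Given $\theta\in\Theta(G)$, put
$$k=\int f_A\,du,\qquad g=\frac1k\int f_Af_B\,du,$$
where the integrals are over $U$, and $g$ is arbitrary where $k=0$. Since $Pa(A)\subseteq Pa(B)$, this defines a DCM $\theta'$ on $G'$ with $Q_{\theta'}=Q_\theta$. The models $\theta$ and $\iota(\theta')$ differ only at $A$ and $B$, so their splice is the required path. □

**Proposition A.3.** *If $G$ is peelable and $P$ is realizable, then every $\theta$ is joined to an exact fit by a path of non-increasing likelihood loss.*

*Proof.* By Lemma A.2 and induction, we may assume that every c-component has at most two nodes. Let $\theta^*$ be an exact fit, with c-factors $K_T^*$. Splice $\theta$ with $\theta^*$ simultaneously on all two-node components, and interpolate the other mechanisms linearly. By (1), the loss at time $t$ is
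$$\sum_T\mathbb E_P\log\frac{K_T^*}{(1-t)K_T+tK_T^*}.$$
This is convex in $t$, nonnegative, and zero at $t=1$. It is therefore non-increasing. □

If all but one of these components are already correct, then $Q_{\theta_t}=(1-t)Q_\theta+tP$. In that case every loss that is convex in $Q$, including the Wasserstein and Jensen–Shannon objectives, is also non-increasing.

*Proof of Theorem 3.5.* Fix an exact fit $\theta^*$. First move the mechanism of each node without spouses linearly to $f_V^*$. By (1), this changes only the terms $\mathbb E_P\log(f_V^*/f_V)$ of the loss. Each is a conditional KL divergence, convex along the move and zero at its end. The loss thus does not increase. Let $Q'$ be the resulting distribution.

Next split every confounder at $t$, rescaling as in Definition A.1. A confounded node uses $f_V^*$ if all its confounders are below $t$, uses $f_V$ if none is, and is uniform otherwise. This is a path to $\theta^*$, and pointwise
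$$Q_t\ge(1-t)^mQ'+t^mP .$$
The loss is therefore at most $\min\{L_0-m\log(1-t),\,-m\log t\}$. This minimum is largest when $t/(1-t)=e^{-L_0/m}$, which gives the stated bound. □

## B. Obstructions in Arbitrary Bow-Free Graphs

**Lemma B.1.** *A bow-free graph without obstructions is peelable.*

*Proof.* Peeling preserves bow-freeness. It does not change $In(V)$ for any node $V$ that still has a spouse, nor the edges between two such nodes. Hence it creates no obstruction.

Peel until no step is possible, and suppose that some node still has two spouses. Fix a topological order and let $B$ be the first such node. There is no bi-directed triangle. For each spouse $S$ of $B$, put
$$E(S)=\big(Pa(S)\cup Sp(S)\big)\setminus\big(Pa(B)\cup\{B\}\big).$$

*Case 1: every $E(S)$ is nonempty.* An element of $E(S)\cap In(B)$ is a spouse of $B$. As there are no triangles, it is a parent of $S$, so it precedes $S$. Let $A$ and $C$ be the first and second spouses of $B$. Then $A$ is opaque to $B$, and either $C$ is opaque to $B$ or $A\to C$. This is an obstruction.

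*Case 2: some $E(S)$ is empty.* By bow-freeness, $Pa(S)\subseteq Pa(B)$. Since $S$ cannot be peeled, it has spouses other than $B$. These are all parents of $B$, so by the choice of $B$ each has $S$ as its only spouse.

Let $F$ be the first spouse of $S$, so that $F\ne B$. Since $F$ cannot be peeled, it has a parent $Y\notin Pa(S)$. Bow-freeness gives $Y\ne S$, and $Y\notin Sp(S)$ because $Y$ precedes $F$. Thus $F$ is opaque to $S$.

Now take a spouse $C\ne S$ of $B$. It is not a spouse of $S$, as there are no triangles. It is not a parent of $S$, as it would then form a bow with $B$. Thus $B$ is opaque to $S$, and $F\leftrightarrow S\leftrightarrow B$ is an obstruction.

Both cases contradict the hypothesis. □

**Lemma B.2.** *Suppose an obstruction and its chosen witnesses induce a bow-free subgraph. After renaming nodes, that subgraph contains a path $A\leftrightarrow B\leftrightarrow C$ and a node set $W$ of one of the following forms.*

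- **(T)** $W=\{A,B,C\}$ *and* $A\leftrightarrow C$.
- **(S)** $W=\{A,B,C,X\}$, *where* $X\in In(A)\setminus In(B)$. *Also* $C\notin In(A)$ *and* $C\notin Pa(X)$, *and either* $X\in In(C)$ *or* $A\to C$.
- **(D)** $W=\{A,B,C,X,Z\}$, *where* $X\in In(A)\setminus(In(B)\cup In(C))$ *and* $Z\in In(C)\setminus(In(B)\cup In(A))$. *No edge joins $A$ and $C$. If $X\leftrightarrow A$ then $C\notin Pa(X)$, and if $Z\leftrightarrow C$ then $A\notin Pa(Z)$.*

*Proof.* Assume that $A$ and $C$ are not spouses, since otherwise (T) holds.

First consider the situation in which $C\notin In(A)$ and the witness $X$ of $A$ satisfies $X\leftrightarrow A$ and $C\to X$. Renaming $(B,A,X,C)$ as $(A,B,C,X)$ then gives form (S). So we may exclude this situation, and likewise its mirror image.

If a directed edge joins $A$ and $C$, we can name them so that $A\to C$ and $A$ has a witness $X$. An edge $C\to X$ would force $X\leftrightarrow A$ by acyclicity, which is the excluded situation. So (S) holds.

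If no edge joins them, both have witnesses. If the witness of one lies in the set $In$ of the other, then (S) holds. Otherwise (D) holds. □

In each form, $B$ has no parent in $W$, and its only spouses in $W$ are $A$ and $C$. In form (S), the only possible parent of $X$ in $W$ is $B$.

## C. Theoretical Analysis of Traps

Fix a set $W$ as in Lemma B.2 and an integer $q\ge4$.

The construction draws on three earlier ideas. Checking a secret through a few of its shares comes from zero-knowledge proofs (Ben-Or et al., 1988). Using a confounder to supply a question is due to Fritz (2012), and Evans (2023) applies it to mixed graphs. Renou & Beigi (2022) study distributions that force a network's hidden strategy to be essentially unique. Here the data force one of several separated strategies.

### C.1. The Target Distributions

**Definition C.1 (The models $\theta_{\beta,\varepsilon}$).** Fix a surjection $\tau:\mathbb Z_q\to\{1,2,3,4\}$. Let $\beta\in\mathbb Z_q$ and $\varepsilon\in[0,1]$.

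The confounder of $A\leftrightarrow B$ encodes a uniform $y\in\mathbb Z_q$ and an independent vector $\alpha\in\mathbb Z_q^4$, uniform among those with sum $\beta$. The confounder of $B\leftrightarrow C$ encodes a vector $\gamma$ with the same law as $\alpha$. Node $B$ outputs
$$y,\qquad e=\gamma_{\tau(y)},\qquad d=\alpha-\gamma .$$
With probability $\varepsilon$, decided by its private noise, $B$ also outputs $\gamma$. We use $\varepsilon>0$ only with $\beta=0$.

A *question* $\sigma=(i,j)$ is uniform on $\{0,\dots,4\}\times\{1,\dots,4\}$ and independent of the above. The *answers* are $a=\alpha_i$, where $\alpha_0=y$, and $c=\gamma_j$.

In form (S), $X$ outputs $\sigma$. In form (D), $X$ outputs $i$ and $Z$ outputs $j$. Nodes outside $W$ are binary and output $0$. The table specifies the rest. Its rows S0–S3 exhaust form (S).

| Case | Edges | Source of the question | $A$ outputs | $C$ outputs |
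|---|---|---|---|---|
| T | $A\leftrightarrow C$ | confounder of $A\leftrightarrow C$ | $(\sigma,a)$ | $(\sigma,c)$ |
| S0 | $X\to A$, no $X\leftrightarrow C$ | private noise of $X$ | $(\sigma,a)$ | $c$ |
| S1 | $X\leftrightarrow A$, and $X\to C$ or $A\to C$ | confounder of $X\leftrightarrow A$ | $(\sigma,a)$ | $c$ |
| S2 | $X\to A$, $X\leftrightarrow C$ | confounder of $X\leftrightarrow C$ | $a$ | $(\sigma,c)$ |
| S3 | $X\leftrightarrow A$, $X\leftrightarrow C$, no $A\to C$ | $i$ from $X\leftrightarrow A$, $j$ from $X\leftrightarrow C$ | $(i,a)$ | $(j,c)$ |
| D | as in Lemma B.2 | $i$ from $X\leftrightarrow A$ if present, otherwise from the private noise of $X$; likewise for $j$ | $(i,a)$ | $(j,c)$ |

In every row, each node has the inputs it needs. The largest alphabet is that of $B$, with $q^5(q^3+1)\le2q^8$ symbols.

Put $P_\varepsilon=Q_{\theta_{0,\varepsilon}}$. For an arbitrary DCM on these alphabets, we read $\sigma$ from $X$ in form (S), from $(X,Z)$ in form (D), and from $A$ in form (T). We read $a$, $c$ and $(y,e,d)$ from $A$, $C$ and $B$.

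**Lemma C.2.** *$Q_{\theta_{\beta,0}}=P_0$ for every $\beta$.*

*Proof.* The vector $d$ is uniform among vectors with sum zero and is independent of $\gamma$. The observations are a function of $(\sigma,y,d)$ and of at most three coordinates of $\gamma$, selected by $(\sigma,y)$. Any three coordinates of $\gamma$ are independent and uniform, whatever $\beta$ is. □

### C.2. The Structure of Exact Fits

Let $\theta$ be *any* DCM with $Q_\theta=P_\varepsilon$. Write each mechanism as a deterministic function with an additional private noise input. Nodes outside $W$ are almost surely $0$, so we substitute that value for them. A confounder with only one endpoint in $W$ then counts as private noise.

Let $U_1$ consist of the confounder of $A\leftrightarrow B$ together with the private noise of $B$. Let $U_2$ be the confounder of $B\leftrightarrow C$. These are independent, and $B$ is a function of $(U_1,U_2)$. All identities below hold almost surely.

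**Lemma C.3.** *The following hold:*

- **(I)** $\sigma\perp(U_1,U_2)$;
- **(II)** $a\perp U_2\mid U_1,\sigma$;
- **(III)** *either* $c\perp U_1\mid U_2,\sigma$, *or* $c\perp U_1\mid U_2,\sigma,a$.

*Proof.* We use one elementary fact.

$(\star)$ Suppose that $Y=g(S,N)$, where $S$ is a function of $M$ and $N\perp M$. If $Y\perp S$, then $Y\perp M$.

This holds because the law of $Y$ given $M$ depends only on $S$.

*Form (T).* Given the confounder of $A\leftrightarrow C$, the outputs $A$ and $C$ are independent. They contain the same $\sigma$, so $\sigma$ is a function of that confounder. This gives (I). Also $(U_1,A)\perp U_2$ and $(U_2,C)\perp U_1$, which give (II) and (III).

*Form (S).* The node $X=\sigma$ is a function of $B$ and of noises independent of $(U_1,U_2)$. Under $P_\varepsilon$ we have $X\perp B$. Thus $(\star)$ gives (I). For (II) and (III) we go through the rows of the table.

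S0. The answer $a$ is computed from $(U_1,\sigma)$ and private noise. The answer $c$ is computed from $(U_2,\sigma,a)$ and private noise. Both claims follow.

S1. Node $A=(\sigma,a)$ has no parents, so $(U_1,A)\perp U_2$, which gives (II). Since $X$ is a copy of part of $A$, node $C$ is a function of $(U_2,A)$ and of noises independent of $(U_1,U_2,A)$. This gives (III).

S3. Nodes $A$ and $C$ have no parents and share no noise, so
$$(U_1,A)\perp(U_2,C). \tag{2}$$
Since $A=(i,a)$ and $C=(j,c)$, this independence survives conditioning on $\sigma$. It gives (II) and (III).

S2. Claim (II) holds as in S0. For (III), let $\bar U$ consist of $U_1$ and the private noise of $A$. Let $N$ consist of the noises of $C$ other than $U_2$. Then $\bar U$, $U_2$ and $N$ are independent, and $(\star)$ gives $X\perp(\bar U,U_2)$.

Let $\psi(s)$ be the response of $A$ to $X=s$, which is a function of $\bar U$. Let $\phi(r)$ be the question that $C$ outputs in response to $A=r$, which is a function of $(U_2,N)$. Since $C$ must reproduce $X$,
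$$\{X=s,\ A=r\}\subseteq\{\psi(s)=r\}\cap\{\phi(r)=s\}.$$
We have $\Pr[\psi(s)=r]=P_\varepsilon(A=r\mid X=s)=1/q$. Given $U_2$, the left side thus has probability $P_\varepsilon(X=s)/q$, and the right side has probability $\Pr[\phi(r)=s\mid U_2]/q$. Both sum over $s$ to $1/q$, so every inclusion is an equality up to a null set.

Consequently, given $U_2$, conditioning on $(X,A)=(s,r)$ restricts $\bar U$ and $N$ separately, and they remain independent. Since $c$ is a function of $(r,U_2,N)$, claim (III) follows.

*Form (D).* It suffices to prove (I) and (2).

Suppose a c-component of the subgraph on $W$ is contained in $\{X,Z\}$. On the support of $P_\varepsilon$, its c-factor is determined by $P_\varepsilon$, so it equals the constant c-factor of $\theta_{0,\varepsilon}$. Replace its nodes by independent uniform sources. This preserves $\Pr[v\mid U_1,U_2]$ for every $v$ in the support. These probabilities sum to one, so the joint law of $(U_1,U_2,\mathcal V)$ is unchanged.

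After this replacement, three cases remain up to symmetry.

If $X\to A$ and $Z\to C$, then both $X$ and $Z$ are independent sources, and the claims are immediate.

If $X\leftrightarrow A$ and $Z\leftrightarrow C$, then (2) holds as in S3. The parents of $X$ and $Z$ lie in $\{B,X,Z\}$. So $\sigma$ is a function of $B$ and of noises independent of $(U_1,U_2)$, and $(\star)$ gives (I).

Finally, let $X\to A$ and $Z\leftrightarrow C$. Node $C$ has no parents, so $(U_2,C)\perp U_1$. Either $X$ is an independent source, or $X\leftrightarrow Z$ and no directed edge joins $X$ and $Z$. In both cases:

- $Z$ is a function of $B$ and of noises independent of $(U_1,U_2)$;
- $X$ is a function of $(B,C)$ and of noises independent of $(U_1,U_2,C)$.

Under $P_\varepsilon$ we have $Z\perp B$ and $X\perp(B,C)$. By $(\star)$, $j\perp(U_1,U_2)$ and $i\perp(U_1,U_2,C)$. Since $j$ is part of $C$, this gives (I). Since $A$ is computed from $i$, $U_1$ and private noise, it also gives (2). □

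**Lemma C.4.** *There are functions $g_1,\dots,g_4$ of $U_2$ such that $c=g_j(U_2)$ whenever $\sigma=(j,j)$. Their sum is a constant $\beta$. If $\varepsilon>0$, then $\beta=0$.*

*Proof.* By (I), conditioning on a value of $\sigma$ does not change the law of $(U_1,U_2)$. An identity between functions of $(U_1,U_2)$ that holds for one question therefore holds for all. We also use that a function of $(U_1,U_2)$ which is independent of one argument given the other is a function of the other alone.

*Step 1.* When $\sigma=(0,1)$, we have $a=y$. By (II), $y$ is a function of $U_1$.

*Step 2.* Fix $j$, and fix $y_j$ with $\tau(y_j)=j$. When $\sigma=(0,j)$, the events $a=y_j$ and $y=y_j$ coincide, and on them $c=e$. By either form of (III), there is a function $g_j$ with $e=g_j(U_2)$ on the event $y=y_j$.

*Step 3.* Now condition on $\sigma=(j,j)$. On the event $y=y_j$ we have $c=e=g_j(U_2)$. By (I) and (II), $(U_1,a)$ is independent of $U_2$. Under $P_\varepsilon$, the pair $(y,a)$ is uniform. So $y=y_j$ has probability $1/q$ given $(U_2,a)$, and hence also given $U_2$. By (III) and Step 1, $c$ is independent of $y$ under one of these two conditionings. Therefore $c=g_j(U_2)$ whatever the value of $y$.

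*Step 4.* When $\sigma=(j,j)$, we have $a=d_j+g_j(U_2)$, a function of $(U_1,U_2)$. By (II) it equals a function $h_j(U_1)$. Since $\sum_jd_j=0$,
$$\sum_jh_j(U_1)=\sum_jg_j(U_2).$$
The two sides are independent, so they are constant.

*Step 5.* If $\varepsilon>0$, then with positive probability $B$ discloses a vector $\gamma$ with sum zero. On that event, $c=\gamma_j$ when $\sigma=(j,j)$. Hence $g_j(U_2)=\gamma_j$ for all $j$ on that event, and the constant is $0$. □

### C.3. From Exact Fits to Traps

We now extend the label $\beta$ to approximate fits. For any $\theta\in\Theta$ and $t\in\mathbb Z_q$, put
$$J_t(\theta)=\mathbb E\Big[\sum_{c_1+\dots+c_4=t}\ \prod_{j=1}^4\Pr\big(\sigma=(j,j),\,c=c_j\mid U_2\big)\Big].$$
The vector $J(\theta)$ is continuous in $\theta$, because it is built from sums, products and integrals of $[0,1]$-valued mechanisms.

If $Q_\theta=P_\varepsilon$, then (I) and Lemma C.4 show that $J_\beta=20^{-4}$ for the constant $\beta$ of that lemma, and that all other coordinates vanish.

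**Lemma C.5.** *The set $\mathcal K=\{(Q_\theta,J(\theta)):\theta\in\Theta\}$ is compact.*

*Proof.* We adapt the argument of Rosset et al. (2018). The pair $(Q_\theta,J(\theta))$ is the expectation of a bounded finite-dimensional function of $U_2$. By Carathéodory's theorem, we may give $U_2$ a bounded number of values without changing this pair.

The joint law of $(U_2,\mathcal V)$ is now a table of bounded size, and it determines the pair. Apply Carathéodory's theorem to each other confounder in turn, preserving this table. All confounders then take a number of values that is bounded independently of $\theta$.

Such models are parametrized by a finite product of simplices, and each can be realized in $\Theta$. So $\mathcal K$ is a continuous image of a compact set. □

**Proposition C.6.** *If $G$ contains a set $W$ as in Lemma B.2, then the conclusion of Theorem 3.4(b) holds.*

*Proof.* Let $\Delta_\beta$ be the set of vectors whose coordinate $\beta$ is strictly largest. These sets are open and disjoint. Every point of $\mathcal K$ with $Q=P_0$ has $J\in\bigcup_\beta\Delta_\beta$. By compactness, there is $\delta>0$ such that the same holds whenever $\mathrm{TV}(Q,P_0)\le2\delta$. Define
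$$N_\beta=\{\theta:\ \mathrm{TV}(Q_\theta,P_0)\le2\delta,\ J(\theta)\in\Delta_\beta\}.$$
The images of these sets partition a compact subset of $\mathcal K$ into relatively open pieces. Each piece is thus compact, and so is $\mathcal Q_\beta=\{Q_\theta:\theta\in N_\beta\}$.

*The barrier.* By lower semicontinuity, there is $\eta>0$ with $\ell(P,Q)\ge\eta$ whenever $\mathrm{TV}(P,Q)\ge\delta$. Since $J$ is continuous, a path that starts in $N_\beta$ and leaves it must contain a point with $\mathrm{TV}(Q,P_0)>2\delta$. If $\mathrm{TV}(P,P_0)<\delta$, the loss at that point is at least $\eta$.

*Points of small loss.* By Lemma C.2, $\theta_{\beta,0}$ lies in the interior of $N_\beta$. Mix each of its mechanisms with a small amount of uniform noise. This gives $\tilde\theta_\beta\in N_\beta$ with a strictly positive distribution and $\ell(P_0,Q_{\tilde\theta_\beta})<\eta/R$. By continuity in $P$, there is an open neighborhood $O$ of $P_0$, of TV radius less than $\delta$, such that
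$$\ell(P,Q_{\tilde\theta_\beta})<\eta/R\qquad\text{for all }P\in O\text{ and all }\beta.$$

*The targets.* Choose $\varepsilon>0$ with $P_\varepsilon\in O$. By Lemma C.4, $P_\varepsilon\notin\mathcal Q_\beta$ for $\beta\ne0$. Hence the true DCMs whose distribution lies in $O\setminus\bigcup_{\beta\ne0}\mathcal Q_\beta$ form a nonempty open set. Let $P$ be any such distribution.

*The traps.* For $\beta\ne0$, the function $\ell(P,\cdot)$ attains its minimum on $\mathcal Q_\beta$, and this minimum lies in $(0,\eta/R)$. Let $\theta\in N_\beta$ attain it. Its loss is below $\eta$, so $\mathrm{TV}(Q_\theta,P_0)<2\delta$. Thus $\theta$ is interior to $N_\beta$ and is a local minimum of $L$ on $\Theta$.

The set $N_\beta$ contains no exact fit and is disjoint from the other sets $N_{\beta'}$. Every path leaving it reaches loss at least $\eta>R\,L(\theta)$. □

The models $\theta_{\beta,0}$ agree with the true model $\theta_{0,\varepsilon}$ outside $\{A,B,C\}$. For a continuous loss and small $\varepsilon$, they themselves lie below the barrier. So pre-training all other mechanisms perfectly does not remove the difficulty.

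**Proof of Theorem 3.4.** Part (a) follows from Lemma B.1 and Proposition A.3. Part (b) follows from Lemma B.2 and Proposition C.6. Proposition A.3 does not use bow-freeness, and Proposition C.6 uses it only inside $W$. This gives the statements for graphs with bows. □

## D. A Trap of Almost Maximal Error

*Proof of Proposition 4.1.* All variables take values in $\mathbb Z_k$. Put $\kappa=1/(k^2+k)$. Let $P(x,z)=2\kappa$ if $x=z$, and $P(x,z)=\kappa$ otherwise. Then $w=P(X=Z)=2/(k+1)$.

With independent uniform confounders $U_1,U_2\in\mathbb Z_k$, define
$$\text{true model: } A=U_1,\ \ C=U_2,\ \ B=U_1-U_2,$$
$$\theta^\circ:\ A=U_1+X,\ \ C=U_2+Z,\ \ B=U_1-U_2 .$$
Under $\mathrm{do}(x,z)$, these models induce the same distribution if $x=z$. If $x\ne z$, they give the event $A-C=B$ probabilities $1$ and $0$. This probability is identifiable, since it equals the corresponding conditional probability. It follows that $L_{\rm mod}(\theta^\circ)=1-w$.

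Now take any $\theta$. Given the confounders, independently draw the output $b$ of $B$, a response $\bar a(x)$ for every $x$, and a response $\bar c(z)$ for every $z$. The random functions $\bar a$ and $\bar c$ are independent. Call a function a *shift* if it has the form $x\mapsto u+x$. Let $p$ and $r$ be the probabilities that $\bar a$ and $\bar c$, respectively, are not shifts. Then $s=p+r$ is continuous in $\theta$ and vanishes at $\theta^\circ$.

Let $\omega$ be the $P$-mass of the pairs $(x,z)$ with $\bar a(x)-\bar c(z)=b$. Then $L_{\rm mod}(\theta)\ge1-\mathbb E\,\omega$.

If $\bar c$ is a shift, each $x$ has exactly one such $z$, so $\omega\le2k\kappa=w$. If in addition $\bar a$ is not a shift, one of these pairs is off the diagonal, so $\omega\le w-\kappa$. The same holds with the roles exchanged. Using $2\kappa\le w$ and $pr\le s^2/4$,
$$\mathbb E\,\omega\le w-\kappa(p+r-2pr)+(1-w)pr\le w-\kappa s+s^2/4 .$$
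Therefore
$$L_{\rm mod}(\theta)\ge L_{\rm mod}(\theta^\circ)+\kappa s-s^2/4 .$$
So $\theta^\circ$ minimizes the loss on its neighborhood $\{s\le4\kappa\}$, which consequently contains no exact fit. Every path to an exact fit passes through $s=2\kappa$, where the loss is at least $L_{\rm mod}(\theta^\circ)+\kappa^2$. □
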